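# The Sample Complexity of Multistage Inventory Control via Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sample paths kernel decision rules need for a single-item inventory problem with $T$ periods, $r\le T$ capacitated suppliers, bounded linear costs, and independent demands uniform on $\{0,1\}$. The kernel is fixed before the costs and capacities are known. The rule must be $\epsilon$-optimal after projection onto the capacity constraints, and its mean squared violation before projection must be at most $T^5$. For large $T$ and $e^{-T}\le\epsilon\le T^{-15}$, we prove that the least number of paths, over all kernels, is
$$\exp\Theta\Big(\min\big\{T,\ (r^2T^2\log(1/\epsilon))^{1/3}\big\}\Big).$$
A version of the sparse functional gradient method of Bertsimas and Villalobos Carballo attains this bound with a new multiscale kernel. With one supplier the Gaussian kernel needs $2^T/T^{11}$ paths whatever its bandwidth, and with $r\ge3\sqrt T$ every kernel needs $2^T/T^{15}$. Lastly, we show that a Laplace kernel on cumulative demands attains the optimal exponent up to factors of $\log T$ and $\log(1/\epsilon)$.

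## 1 Introduction

Multistage stochastic optimization models decisions that are made while uncertainty unfolds. A retailer, for instance, must decide each week how much to buy from several suppliers, knowing only the demands seen so far. Even with two possible demands per week, the scenario tree for $T$ weeks has $2^T$ leaves. Decision rules avoid this tree by restricting each order to a linear space of functions of the history.

Bertsimas and Villalobos Carballo (2023) let the data generate that space. Their algorithm, SMOK, writes each order as a combination of kernel functions centered at observed paths. They prove asymptotic optimality for a fixed horizon, and they report good performance with Gaussian kernels on inventory problems with up to ten periods. Their analysis does not say how much data a longer horizon requires, or how much a better kernel could save.

In this paper, we answer both questions for a version of their inventory problem at high accuracy. The Gaussian kernel needs nearly the whole scenario tree. With one supplier and $\epsilon=T^{-15}$, the best kernel needs $\exp\Theta(T^{2/3}\log^{1/3}T)$ paths. A large improvement is therefore possible, but no kernel makes the requirement polynomial.

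### 1.1 Related Literature

SMOK builds on the kernel formulation of Bertsimas and Koduri (2022) and the pruning method of Koppel et al. (2019). Other linear spaces of rules include affine rules, which are optimal for certain one-dimensional robust problems (Bertsimas et al. 2010), and lifted rules (Georghiou et al. 2015).

Sample bounds for general multistage programs grow exponentially with the horizon (Shapiro and Nemirovski 2005). For inventory problems with independent demands, methods that use the inventory level as a state need only polynomially many samples (Cheung and Simchi-Levi 2019). Qin et al. (2026) give tight polynomial bounds in an uncapacitated model. These works measure the information needed to learn the demand law. Here the law is known, and the difficulty lies in representing the policy.

The closest lower bounds come from learning theory. A space of small dimension cannot correlate with many nearly orthogonal functions; see Barron (1993), Kamath et al. (2020), and the account in Hsu (2025). Yehudai and Shamir (2019) apply this argument to a single rectified linear function by combining its shifts into an oscillating function. We use both ideas. Those works choose their target functions freely, whereas ours must be optimal policies, each driven by a scalar inventory and at most $r$ thresholds per period. This restriction is what produces the exponent $2/3$.

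Our upper bound uses the duality of monotone recursions (Siegmund 1976; Asmussen and Sigman 1996), the antichain argument of Erdős (1945), and the passage from communication protocols to low rank (Kushilevitz and Nisan 1997). We know of no earlier superpolynomial lower bound over all kernels, or subexponential upper bound for any kernel, for this inventory problem.

### 1.2 Contributions

Our contributions, all under Assumptions 1–3 and the accuracy criterion of Definition 1, are the following.

1. We prove a lower bound for every kernel chosen independently of the costs and capacities. It allows arbitrary coefficients, any training method, and projection of the decisions onto the feasible set.
2. We construct a kernel for which SMOK, run without regularization and returning a random iterate, matches this bound. The exponent is tight up to an absolute constant in $T$, $r$ and $\epsilon$ simultaneously.
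3. We give a single-supplier instance on which every radial kernel needs $2^T/T^{11}$ paths, even when it is tuned to the instance and the data.
4. We show that a Laplace kernel on cumulative demands, which can be evaluated in $O(T)$ operations, loses only factors of $\log T$ and $\log(1/\epsilon)$ in the exponent.

Section 2 describes the problem, Section 3 defines kernel methods, Section 4 constructs the two kernels, and Section 5 states the bounds. The proofs are in the appendices.

## 2 Problem Setting

We use the inventory model of Bertsimas and Villalobos Carballo (2023, Section 7.1) with three changes. Orders have prices and capacities that may depend on the period and the supplier, consecutive orders have no joint bound, and there are no covariates.

In period $t$ the retailer orders $u_{t,i}\in[0,L_{t,i}]$ from each supplier $i\in[r]$ and then observes the demand $w_t$. The inventory and the total cost are
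$$s_t=s_{t-1}+\sum_{i=1}^r u_{t,i}-w_t,\qquad c(u,w)=\sum_{t=1}^T\Big(\sum_{i=1}^r p_{t,i}u_{t,i}+h_t[s_t]^++b_t[-s_t]^+\Big).$$
A decision rule makes $u_{t,i}$ a function of $w_{1:t-1}$. We write $\mathrm{OPT}$ for the least expected cost of a feasible rule. An *instance* is a choice of $(p,h,b,L,s_0)$.

**Assumption 1.** The demands are independent and uniform on $\{0,1\}$.

**Assumption 2.** All $p_{t,i},h_t,b_t$ lie in $[0,1]$, and all $L_{t,i}$ and $s_0$ lie in $[0,T]$.

**Assumption 3.** $T$ exceeds a suitable absolute constant, $1\le r\le T$, and $e^{-T}\le\epsilon\le T^{-15}$.

These assumptions are in force throughout, and all implied constants are absolute. The formula for $c$ also applies to infeasible orders. It is convex in $u$ and has Euclidean Lipschitz constant at most $D=2T^2$. Under a feasible rule, the inventory stays in $[-T,2T^3]$.

## 3 Reproducing Kernel Hilbert Space Formulation

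A kernel rule $v$ need not be feasible. Let $\bar v$ be its coordinatewise projection onto the intervals $[0,L_{t,i}]$, and define
$$\mathrm{gap}(v)=\mathbb E\,c(\bar v(w),w)-\mathrm{OPT},\qquad \mathrm{viol}(v)=\mathbb E\|v(w)-\bar v(w)\|_2^2 .$$

**Definition 1.** A rule $v$ is *$\epsilon$-accurate* if $\mathrm{gap}(v)\le\epsilon$ and $\mathrm{viol}(v)\le T^5$.

The second requirement is mild. SMOK is trained on the penalized loss $c^\psi(v,w)=c(v,w)+\psi\|v-\bar v\|_2^2$. If $\psi\ge1$ and the expected penalized loss of $v$ is at most that of the zero rule, then $\mathrm{viol}(v)-D\sqrt{\mathrm{viol}(v)}\le T^2$, and so $\mathrm{viol}(v)\le9T^4$.

**Definition 2.** A *kernel method* fixes kernels $K_t$ on $\{0,1\}^{t-1}$, which may depend on $T,r,\epsilon$ but not on the instance. Given the instance and independent demand paths $w^1,\dots,w^N$, it returns a rule with
$$v_{t,i}\in\operatorname{span}\{K_t(w^k_{1:t-1},\cdot):k\in[N]\}.$$
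It *succeeds* if, on every instance, this rule is $\epsilon$-accurate with probability at least $1/2$. We let $N^*(T,r,\epsilon)$ be the least $N$ for which some kernel method succeeds.

For the upper bounds we use SMOK as follows. Let $\mathcal H_t$ be the Hilbert space of $K_t$, and let $\mathcal H=\prod_t\mathcal H_t^r$. Start from $v^1=0$. At iteration $k$, take a functional subgradient step of size $\eta$ on $c^\psi(\cdot,w^k)$. Then delete stored paths one at a time, each time projecting orthogonally onto the span of the remaining ones, as long as the projection moves the rule by at most $\eta^2$. We depart from the original algorithm by setting the regularization parameter to zero and returning a uniformly random iterate.

## 4 Kernels for Inventory Control

### 4.1 The Backward Recursion

Some optimal rule $u^*$ is a sequence of capacitated base-stock steps, as in Federgruen and Zipkin (1986). It visits the suppliers in turn and, at inventory $x$, orders $\min\{L_{t,i},[\beta_{t,i}-x]^+\}$ for a constant $\beta_{t,i}$ (Lemma 1). Let $x_{t,i}$ be the inventory after supplier $i$ in period $t$, with $x_{t,0}=s_{t-1}$. Then
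$$u^*_{t,i}=\int_{-T}^{2T^3}\big(\mathbf 1[x_{t,i-1}<z]-\mathbf 1[x_{t,i}<z]\big)\,dz,\tag{1}$$
so it suffices to represent the events $\{x_{t,i}<z\}$. We decide such an event backward in time, using
$$x+\min\{L,[\beta-x]^+\}<y\iff x<y-L\,\mathbf 1[y\le\beta],\qquad x-w<y\iff x<y+w.$$
Start from $y=z$ and undo the orders and demands in reverse order. The event holds exactly when the final $y$ exceeds $s_0$.

Fix $t$. Call $w_{t-j}$ the *$j$-th reversed demand*, and put $Y_j=\sum_{k=1}^j(2w_{t-k}-1)$. *Step $j$* is the part of the recursion at which exactly $j$ demands have been undone. It contains at most $r+1\le 2r$ *tests* $y\le\beta$, counting the final test $y\le s_0$.

Each test at step $j$ can be written as $Y_j\le\theta$. The *threshold* $\theta$ is determined by the instance, by $(i,z)$, and by the outcomes of the earlier tests. We call $\Delta=Y_j-\theta=2(y-\beta)$ the *margin* of the test.

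The forward dynamics can concentrate the inventory at a base-stock level. The backward maps never shrink distances, so a margin is rarely small (Lemma 2). This suggests reading $Y_j$ once every $m$ steps, and otherwise only when a threshold is within about $\sqrt m$ of the walk. The number of readings is then about $T/m+r\sqrt{mT}$, whose minimum is of order $(rT)^{2/3}$.

### 4.2 The Multiscale Kernel

Define
$$\Phi(\Lambda)=\min\{T,(r^2T^2\Lambda)^{1/3}\},\qquad \Phi=\Phi(\log(1/\epsilon)).$$
For the kernels we take $\Lambda=\lceil4\log(1/\epsilon)\rceil$. Lemma 4 refines the readings above over dyadic scales. It produces a family $\mathcal B_t$ of $\exp O(\Phi)$ sets of histories that does not depend on the instance. Every event $\{x_{t,i}<z\}$ is, up to probability $e^{-\Lambda}$, a disjoint union of members of this family. We set
$$K_t(w,w')=\frac1{2|\mathcal B_t|}\sum_{B\in\mathcal B_t}\mathbf 1_B(w)\mathbf 1_B(w')+\frac12\mathbf 1[w=w'].\tag{2}$$
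The last term makes the kernel universal.

### 4.3 The Laplace Kernel

Our second kernel compares two histories through their total demands over the last $j$ periods:
$$K_t(w,w')=\exp\Big(-\gamma\sum_{j=1}^{t-1}|Y_j(w)-Y_j(w')|\Big).\tag{3}$$
Here $\gamma=1/(mH)$, with $m=\lceil T^{1/3}r^{-2/3}/\Lambda\rceil$ and $H=\lceil\sqrt{2m(\Lambda+\log 4T)}\,\rceil$.

## 5 Complexity Analysis

We begin with the lower bounds.

**Theorem 1.** *Under Assumptions 1–3, every successful kernel method has $N\ge\exp\Omega(\Phi)$. If $r\ge3\sqrt T$, it has $N\ge2^T/T^{15}$. Both bounds remain valid when the kernel spans are replaced by any random spaces of dimension at most $N$ whose law does not depend on the instance.*

*Proof.* See Appendix B. ∎

The last statement covers polynomial and lifted rules with $N$ fixed basis functions. In practice a bandwidth is tuned to the instance, and the next result allows for this.

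**Theorem 2.** *Under Assumptions 1–3, there is an instance with $r=1$, in which orders are possible in only three periods, with the following property. Suppose a method returns rules of the form*
$$v_{t,1}(w)=\sum_{k=1}^N f_{t,k}\big(\|w_{1:t-1}-w^k_{1:t-1}\|_2\big),$$
*where the functions $f_{t,k}$ may depend on the instance and the data. If the rule is $\epsilon$-accurate with probability at least $1/2$, then $N\ge2^T/T^{11}$.*

*Proof.* See Appendix B. ∎

For the Gaussian kernel this is tight up to a polynomial factor. With probability at least $1/2$, a sample of $T2^T$ paths contains every history, and the span then contains every rule. We turn to the upper bounds.

**Theorem 3.** *Under Assumptions 1–3, there are $\psi$ and $\eta$, depending only on $T,r,\epsilon$ and the kernel, for which the algorithm of Section 3 returns a rule with $\mathrm{gap}(v)+\mathrm{viol}(v)\le\epsilon$ with probability at least $1/2$ on every instance, using*

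*a) $N=\exp O(\Phi)$ paths with the kernel (2);*

*b) $N=\exp O\big(\min\{T,(rT)^{2/3}\log(1/\epsilon)\}\log T\big)$ paths with the kernel (3).*

*Proof.* See Appendix B. ∎

Theorems 1 and 3 together give our main result.

**Corollary 1.** *Under Assumptions 1–3,*
$$\log N^*(T,r,\epsilon)=\Theta\Big(\min\big\{T,\ (r^2T^2\log(1/\epsilon))^{1/3}\big\}\Big).$$

An optimal policy is described by the $rT$ levels $\beta_{t,i}$, so this growth comes from writing the orders linearly in features of the history. It is consistent with the guarantees of Bertsimas and Villalobos Carballo (2023), which hold $T$ fixed. The bounds concern the number of paths processed, and hence the running time of SMOK. They do not bound the number of paths kept after pruning.

## 6 Conclusion

In this work, we found the sample complexity of kernel decision rules for an inventory problem with fair binary demands, up to a constant factor in the exponent. With few suppliers, a kernel adapted to cumulative demands is exponentially more efficient than the Gaussian kernel. With at least $3\sqrt T$ suppliers, no kernel improves on the scenario tree by more than a polynomial factor.

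These are worst-case results for $\epsilon\le T^{-15}$, and we have not optimized the exponent 15. The complexity at fixed accuracy remains open, as do upper bounds for other demand laws or for joint constraints on consecutive orders.

## Appendix A: Lemmas

Lemmas 1–6 serve the upper bounds, and Lemmas 7–9 the lower bounds.

**Lemma 1.** *Some optimal rule has the base-stock form of Section 4.1.*

*Proof.* Treat each supplier as a separate stage of a dynamic program. The cost-to-go is convex in the inventory. Indeed, convexity is preserved by adding the holding and backlog costs, by averaging over a demand, and by replacing $G$ with $\min_{0\le u\le L}\{pu+G(x+u)\}$. If $\beta$ minimizes $py+G(y)$ on $[-T,2T^3]$, then $u=\min\{L,[\beta-x]^+\}$ attains the last minimum at every reachable $x$. ∎

**Lemma 2.** *Fix a test at step $j$, and condition on all the demands except $k$ of the first $j$ reversed demands. Then for every $H\ge0$,*
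$$\mathbb P(|\Delta|\le H)\le\frac{H+1}{\sqrt{k+1}}.$$

*Proof.* Each backward map $F$ satisfies $F(y')-F(y)\ge y'-y$ for $y'\ge y$. Changing one of the $k$ free demands from 0 to 1 therefore raises $\Delta$ by at least 2. The outcomes for which $\Delta$ lies in a given half-open interval of length 2 thus form an antichain. By Sperner's theorem, their probability is at most $2^{-k}\binom k{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$. The interval $[-H,H]$ is covered by $\lfloor H\rfloor+1$ such intervals. ∎

The next lemma is a discrete form of Khasminskii's lemma.

**Lemma 3.** *Let $W_1,\dots,W_q\in[0,\mu]$ be adapted to $(\mathcal F_k)$, with $\mathbb E[\sum_{j>k}W_j\mid\mathcal F_k]\le\mu$ for every $k\ge0$. Then $\mathbb P(\sum_jW_j>3\mu l\mid\mathcal F_0)\le2^{-l}$ for every integer $l\ge0$.*

*Proof.* When the running sum first exceeds $3\mu(l-1)$, it does so by at most $\mu$. To exceed $3\mu l$, the remaining terms must sum to more than $2\mu$. By Markov's inequality this has conditional probability at most $1/2$. The claim follows by induction on $l$. ∎

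**Lemma 4.** *For each $t$ and each integer $\Lambda\ge1$, there is a family $\mathcal B_t$ of $\exp O(\Phi(\Lambda))$ subsets of $\{0,1\}^{t-1}$, depending only on $T,r,t,\Lambda$, with the following property. For every instance and every $(i,z)$, some disjoint members of $\mathcal B_t$ have a union that agrees with $\{x_{t,i}<z\}$ outside a set of probability at most $e^{-\Lambda}$.*

*Proof.* If $r^2\Lambda>T$, then $\Phi(\Lambda)=T$ and we take all singletons. Otherwise let $m$ be the least power of two with $r^2m^3\Lambda\ge T$, so that $m\le2(T/(r^2\Lambda))^{1/3}$. Put $Y_j=Y_{t-1}$ for $j\ge t$. Cover the steps $1,\dots,t-1$ by the *roots* $(0,m],(m,2m],\dots$.

*Labels.* For a dyadic subinterval $I=(a,a+\ell]$ of a root, let
$$\omega_I=1+\Big\lceil\max_{j\in I}|Y_j-Y_a|/\sqrt\ell\Big\rceil .$$
The *label* of $I$ is $(\lfloor Y_a/\sqrt\ell\rfloor,\omega_I)$. Its *window* is the closed interval with center $\sqrt\ell\lfloor Y_a/\sqrt\ell\rfloor$ and radius $\omega_I\sqrt\ell$. The window contains $Y_a,\dots,Y_{a+\ell}$. We have $\omega_I\le3\sqrt\ell$, and Doob's inequality gives $\mathbb E\omega_I^2\le16$.

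Given the label of $I$, each entry in the labels of its halves has $O(\omega_I)$ possible values. These labels can therefore be sent in $O(\omega_I)$ bits with a unary code. The same is true of $Y_{a+1}$ when $\ell=1$. Likewise, the label of a root $Q$ costs $O(\omega_Q+\omega_{Q'})$ bits given the label of the preceding root $Q'$, and that of the first root costs $O(\omega_Q)$ bits.

*The protocol.* A planner knows the instance and $(i,z)$, and an observer knows the history. The tests at step 0 need no communication. For each root in turn, the observer sends its label and the two process it.

To process an interval $I$, the planner runs its tests in order, using only the window. If every threshold she meets lies outside the window, she knows all the outcomes and sends 0. Otherwise she sends 1. The observer then sends the labels of the two halves, which are processed in order. If $\ell=1$, he instead sends $Y_{a+1}$ and she runs the tests exactly. At the end she knows whether $x_{t,i}<z$.

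The transcript so far determines who speaks next, and which function of the history the observer sends. For a complete transcript $\sigma$, let $B_\sigma$ be the set of histories consistent with the observer's messages. This set does not depend on the instance or on $(i,z)$. Once those are fixed, a transcript $\sigma$ that occurs at all occurs exactly on $B_\sigma$, and it determines the answer.

It therefore suffices to show that the transcript has at most $K=O(\Phi(\Lambda))$ bits with probability at least $1-e^{-\Lambda}$. We then take $\mathcal B_t=\{B_\sigma:|\sigma|\le K\}$.

*Length of the transcript.* Suppose the planner sends 1 for $I$. All the tests before the first threshold inside the window were answered correctly, so that threshold is a true one. Hence the event
$$F_I=\{\text{some test at a step in }I\text{ has }|\Delta|\le2\omega_I\sqrt\ell\}$$
occurs. The length of the transcript is thus $O(\sum_QW_Q)$, where the sum is over roots and
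$$W_Q=\omega_Q+\sum_{I\subseteq Q}\omega_I\mathbf 1_{F_I}.$$
The variable $W_Q$ is determined by the reversed demands up to the end of $Q$. Also $W_Q\le3\sqrt m+\sum_\ell3m/\sqrt\ell\le14m$, where $\ell$ ranges over the powers of two up to $m$.

Let $a_0$ be a multiple of $m$, let $\mathcal F$ be generated by the first $a_0$ reversed demands, and let $I=(a,a+\ell]$ with $a\ge a_0$. Condition on $\mathcal F$ and on the reversed demands in $I$, which determine $\omega_I$. Apply Lemma 2 with $k=a-a_0$ to each of the at most $2r\ell$ tests in $I$. This gives
$$\mathbb E[\omega_I\mathbf 1_{F_I}\mid\mathcal F]\le\frac{6r\ell^{3/2}\,\mathbb E\omega_I^2}{\sqrt{a-a_0+1}}\le\frac{96r\ell^{3/2}}{\sqrt{a-a_0+1}}.$$
Put $\tau=r^2m^3$. Summing over the dyadic intervals in $(a_0,a_0+\tau]$, we obtain
$$\mathbb E\Big[\sum_{Q\subseteq(a_0,a_0+\tau]}W_Q\,\Big|\,\mathcal F\Big]\le\frac{4\tau}m+96r\sum_\ell\big(\ell^{3/2}+2\sqrt{\tau\ell}\big)=O(r^2m^2).$$

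Divide the roots into at most $\Lambda$ consecutive stretches of at most $\tau$ steps each. Lemma 3 applies to each stretch, conditionally on the earlier ones, with $\mu=O(r^2m^2)$. Thus $\sum_QW_Q/(3\mu)$ is stochastically dominated by the number of fair coin tosses needed to obtain $\Lambda$ heads. By Hoeffding's inequality, this number exceeds $8\Lambda$ with probability at most $e^{-\Lambda}$. We may therefore take $K=O(r^2m^2\Lambda)=O((r^2T^2\Lambda)^{1/3})$. ∎

**Lemma 5.** *Let $\Lambda=\lceil4\log(1/\epsilon)\rceil$. For every instance there is $v^\circ\in\mathcal H$ with $\mathbb E\|v^\circ-u^*\|_2^2\le36T^8e^{-\Lambda}$ and $\|v^\circ\|_{\mathcal H}\le R$. Here $\log R=O(\Phi)$ for the kernel (2), and $\log R=O(\min\{T,(rT)^{2/3}\Lambda\}\log T)$ for the kernel (3).*

*Proof.* For each event $\{x_{t,i}<z\}$ we find $f\in\mathcal H_t$ with $0\le f\le1$ and $\|f\|\le R_0$ that equals its indicator with probability at least $1-e^{-\Lambda}$. Only finitely many distinct events arise as $z$ varies, and we fix one $f$ for each.

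Substituting these functions in (1) defines $v^\circ$. Each coordinate of $v^\circ-u^*$ is bounded by $6T^3$ and has mean absolute value at most $6T^3e^{-\Lambda}$. There are at most $T^2$ coordinates, so the lemma follows with $R=6T^4R_0$.

*Kernel (2).* Let $f$ be the sum of the indicators given by Lemma 4. Its squared norm is at most $2|\mathcal B_t|^2$.

*Kernel (3).* Use the $m$ and $H$ of Section 4.3, and consider the following procedure. Read $Y_j$ whenever $m$ divides $j$. At any other step, run the tests with $\hat Y_j=Y_{m\lfloor j/m\rfloor}$ in place of $Y_j$. If a threshold within $H$ of $\hat Y_j$ is met, read $Y_j$ and redo that step exactly.

Call a history *regular* if $|Y_j-\hat Y_j|\le H$ for all $j$. By Hoeffding's inequality, regularity fails with probability at most $e^{-\Lambda}/2$. On a regular history the procedure is correct, and each extra reading occurs at a step that contains a test with $|\Delta|\le2H$.

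By Lemma 2, the indicators of such steps satisfy Lemma 3 with $\mu=4r(2H+1)\sqrt T$. So, except with probability $e^{-\Lambda}/2$, there are at most $3\mu(2\Lambda+1)$ of them. Since $H=O(\sqrt{m\Lambda})$, with probability at least $1-e^{-\Lambda}$ the history is regular and the number of readings is at most
$$k=\min\big\{T,\ T/m+O(r\sqrt{mT}\Lambda^{3/2})\big\}=O\big(\min\{T,(rT)^{2/3}\Lambda\}\big).$$
When $m=1$, the last equality holds because then $T\le(rT)^{2/3}\Lambda$.

Put $\rho=e^{-\gamma}$. The kernel $\rho^{|a-a'|}$ on $\mathbb Z$ has squared norm
$$\|f\|^2=\frac1{1-\rho^2}\sum_a\big(f(a+1)-\rho f(a)\big)^2,$$
as one checks from the reproducing property. The indicator of a point has squared norm $\coth\gamma\le1+1/\gamma$. For an integer $y$, the plateau $a\mapsto\rho^{\operatorname{dist}(a,[y-H,y+H])}$ has squared norm $1+2H\tanh(\gamma/2)\le1+\gamma H$.

A *record* is the list of pairs $(j,Y_j)$ read in a complete run. There are at most $(2T^2)^k$ records with at most $k$ readings. For each of these that ends with the answer "$x_{t,i}<z$", form a product over $j$. A step that was read contributes the indicator that $Y_j$ has its recorded value. Any other step contributes the plateau centered at the recorded $\hat Y_j$, evaluated at $Y_j$.

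These products have disjoint supports. Their sum $f$ takes values in $[0,1]$ and equals the required indicator on regular histories with at most $k$ readings. The kernel (3) is the restriction of a product kernel, so each product has squared norm at most
$$(1+1/\gamma)^k(1+\gamma H)^T\le(1+mH)^ke^{T/m}.$$
Since $mH\le T^{O(1)}$ and $T/m\le k$, we obtain $\log R_0=O(k\log T)$. ∎

**Lemma 6.** *Suppose that $K_t(w,w)\le1$, $\|v^\circ\|_{\mathcal H}\le R$ and $\eta\le1/(16\psi)$. Then the output $v$ of the algorithm of Section 3 satisfies*
$$\mathbb E\Big[\mathrm{gap}(v)+\frac\psi4\mathrm{viol}(v)\Big]\le\mathbb E\,c^\psi(v^\circ,w)-\mathrm{OPT}+\frac{R^2}{2\eta N}+\eta(R+D^2)+\frac{D^2}{2\psi}.$$

*Proof.* Let $d_k=\|v^k(w^k)-\bar v^k(w^k)\|_2$. The functional subgradient at iteration $k$ has norm at most $D+2\psi d_k$. Every orthogonal projection $\Pi$ satisfies
$$\|\Pi v-v^\circ\|^2\le\|v-v^\circ\|^2+2R\|v-\Pi v\|.$$
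There are at most $N$ deletions in total, and each moves the rule by at most $\eta^2$. Expanding $\|v^{k+1}-v^\circ\|^2$, using convexity and summing over $k$ therefore gives
$$\sum_k\big(c^\psi(v^k,w^k)-c^\psi(v^\circ,w^k)\big)\le\frac{R^2}{2\eta}+N\eta(R+D^2)+4\eta\psi^2\sum_kd_k^2 .$$
On the other hand,
$$c^\psi(v^k,w^k)\ge c(\bar v^k,w^k)-Dd_k+\psi d_k^2\ge c(\bar v^k,w^k)+\frac\psi2d_k^2-\frac{D^2}{2\psi}.$$
Now use $4\eta\psi^2\le\psi/4$, divide by $N$, and take expectations, noting that $v^k$ is independent of $w^k$. ∎

We next construct the hard instances. Let $n$ be the largest multiple of 4 with $n\le T-2$, and define
$$X_t=\sum_{k\le t}(2w_k-1),\qquad \mathcal E_0=\{X_n=0,\ w_{n+1}=1\},\qquad J=rn,\qquad\delta=\frac1{J+2}\ge T^{-2}.$$
Fix $g\in(0,1]$. A pair $(t,a)$ with $0\le t<n$ is a *mark* if $\mathbb P(X_n-X_t=-a)\ge g$. This forces $a\equiv t\pmod 2$. A *design* $M$ is a set of marks with at most $r$ marks for each $t$. We write
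$$Z_M=\#\{(t,a)\in M:X_t\ge a\},\qquad \pi_t(a)=\mathbb P(X_n-X_t\ge-a).$$
For an integer $0\le j\le J+1$, the instance $I(M,j)$ is defined as follows.

- The initial inventory is $s_0=n/2-1$, and $b_n=1$.
- Each $(t,a)\in M$ has its own supplier in period $t+1$, with capacity $\delta$ and price $(\pi_t(a)+\pi_t(a-2))/2$.
- In periods $n+1$ and $n+2$, supplier 1 has capacities $1-j\delta$ and $3$, respectively. In both periods $h_t=g/8$ and $b_t=g/16$.
- All other capacities, prices and costs are zero.

**Lemma 7.** *The instance $I(M,j)$ has an optimal rule $u^*$ with $u^*_{n+2,1}=1+\delta[j-Z_M]^+\in[1,2]$ on $\mathcal E_0$. Every feasible rule $u$ satisfies $\mathbb E|u_{n+2,1}-u^*_{n+2,1}|\le32\,\mathrm{gap}(u)/g$.*

*Proof.* Let $U\in[0,1)$ be the total ordered in the first $n$ periods. Then $s_n=U-1-X_n/2$. Since $X_n$ is even,
$$[-s_n]^+=(1+X_n/2-U)\,\mathbf 1[X_n\ge0].$$
Up to a constant, the expected cost of these periods is thus the sum over $(t,a)\in M$ of $\mathbb E[(p-\pi_t(X_t))u]$, where $p$ and $u$ are the price and the order of that mark.

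By parity, $\pi_t(a)-\pi_t(a-2)=\mathbb P(X_n-X_t=-a)\ge g$. The sum is therefore minimized by the orders $\delta\mathbf 1[X_t\ge a]$, which we assign to $u^*$. If the orders of $u$ differ from these by $e_0$ in $\ell_1$ norm, the sum increases by at least $(g/2)\mathbb Ee_0$.

In each of periods $n+1$ and $n+2$, a post-order inventory $y$ has expected cost $(g/8)G(y)$. The function $G$ has slopes $-1/2$, $1/4$ and $1$ on $(-\infty,0)$, $(0,1)$ and $(1,\infty)$. The convex function $V(x)=\min_{0\le u\le3}G(x+u)$ is minimal on $[-3,0]$, so $\mathbb EV(y-w)$ is minimal at $y=0$.

In both periods it is therefore optimal to bring the inventory as close to 0 as the capacity allows, and $u^*$ does so. Let $e_1$ and $e_2$ be the deviations of $u$ from this prescription at its own inventory levels. They cost at least $(g/32)\mathbb E(e_1+e_2)$. The optimal cost of the two periods is $(g/4)$-Lipschitz in $s_n$. Hence
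$$\mathbb E\,c(u,w)-\mathbb E\,c(u^*,w)\ge\Big(\frac g2-\frac g4\Big)\mathbb Ee_0+\frac g{32}\mathbb E(e_1+e_2)\ge\frac g{32}\mathbb E(e_0+e_1+e_2).$$
In particular, $u^*$ is optimal. The prescribed order and the resulting inventory are 1-Lipschitz in the current inventory, so $|u_{n+2,1}-u^*_{n+2,1}|\le e_0+e_1+e_2$.

Finally, on $\mathcal E_0$ the rule $u^*$ has $s_n=\delta Z_M-1$ and $s_{n+1}=-1-\delta[j-Z_M]^+$. This gives the stated order. ∎

In what follows, norms and inner products are those of $L^2$ on functions of $w_{1:n+1}$, and $P_V$ is the orthogonal projection onto a subspace $V$.

**Lemma 8.** *Let $|\varphi|\le1$ vanish outside $\mathcal E_0$. Suppose that $|\langle\delta[j-Z_M]^+,\varphi\rangle|\ge\zeta$ and $512T^5\epsilon\le g\zeta^2$. If $V$ contains the constants and the component $v_{n+2,1}$ of an $\epsilon$-accurate rule for $I(M,j)$, then $\|P_V\varphi\|^2\ge\zeta^2/(40T^5)$.*

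*Proof.* We drop the subscripts $(n+2,1)$. By Lemma 7,
$$\mathbb E|\bar v-u^*|\le\alpha:=32\epsilon/g\le\zeta^2/(16T^5)\le\zeta/4.$$
On $\mathcal E_0$, the event $v\ne\bar v$ forces $\bar v\in\{0,3\}$ and so $|\bar v-u^*|\ge1$. Thus $\mathbb P(\mathcal E_0,\,v\ne\bar v)\le\alpha$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\big[|v-\bar v|\mathbf 1_{\mathcal E_0}\big]\le\sqrt{\alpha T^5}\le\zeta/4.$$
It follows that $|\langle v-1,\varphi\rangle|\ge\zeta/2$. The claim follows because $v-1\in V$ and $\|v-1\|^2\le2T^5+8\le10T^5$. ∎

**Lemma 9.** *Partition a design into $M_1,\dots,M_k$, and let $\chi_l=(-1)^{Z_{M_l}}$. Let $\mathcal E\subseteq\mathcal E_0$ be an event of probability $q$ determined by $w_{1:n+1}$, and put*
$$\nu=\max_{\sigma\in\{\pm1\}^k}\mathbb P(\mathcal E,\ \chi=\sigma).$$
*If $2^{13}T^{13}\epsilon\le gq^2$, then every successful method as in Theorem 1 has $N+1\ge q^2/(1280\,T^{13}\nu)$.*

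*Proof.* Let $V$ be the method's space for the decision $(n+2,1)$, enlarged by the constants. For $A\subseteq[k]$, let $Z$ be the count $Z_M$ of the design $\bigcup_{l\in A}M_l$, and put
$$\varphi_A=\mathbf 1_{\mathcal E}(-1)^Z=\mathbf 1_{\mathcal E}\prod_{l\in A}\chi_l .$$
We have $\mathbf 1[Z=j]=[j+1-Z]^+-2[j-Z]^++[j-1-Z]^+$ and $0\le Z\le J$. Hence $(-1)^Z$ is a combination of the functions $[j-Z]^+$, $0\le j\le J+1$, whose coefficients have absolute sum at most $4T^2$.

Since $\langle(-1)^Z,\varphi_A\rangle=q$, some $j$ satisfies the hypotheses of Lemma 8 with $\zeta=q/(4T^4)$. The method succeeds on the corresponding instance with probability at least $1/2$, and the law of $V$ is the same for all instances. So for every $A$,
$$\mathbb E\|P_V\varphi_A\|^2\ge\frac{q^2}{1280\,T^{13}}.$$
For any unit vector $e$, Parseval's identity on $\{\pm1\}^k$ and the Cauchy–Schwarz inequality give
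$$2^{-k}\sum_A\langle e,\varphi_A\rangle^2=\sum_\sigma\big(\mathbb E[e\,\mathbf 1_{\mathcal E\cap\{\chi=\sigma\}}]\big)^2\le\nu .$$
Summing over an orthonormal basis of $V$ shows that $2^{-k}\sum_A\|P_V\varphi_A\|^2\le(N+1)\nu$. Comparing the two bounds proves the lemma. ∎

## Appendix B: Main Theorems

We use two standard consequences of Stirling's formula. First, $\mathbb P(X_m=0)\ge1/\sqrt{2m}$ for even $m\ge2$. Second, there are absolute constants $c_1\in(0,1)$ and $m_0\ge10$ such that
$$\mathbb P(X_m=a)\ge c_1/\sqrt m\quad\text{whenever } m\ge m_0,\ |a|\le30\sqrt m,\ a\equiv m\!\!\pmod 2.\tag{4}$$

**Proof of Theorem 1.** In this proof let $\Lambda=\kappa\log(1/\epsilon)$, where $\kappa\le1/200$ is a small absolute constant. For large $T$ we have $1\le\Lambda\le\kappa T\le n$. Put
$$g=c_1/\sqrt T,\qquad d=\lfloor\sqrt{n/\Lambda}\rfloor\ge1,\qquad \mathcal E=\mathcal E_0\cap\{|X_t|\le d\text{ for all }t\le n/2\}.$$

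*Probability of $\mathcal E$.* Let $\alpha=\pi/(2d+2)$. The process $\cos(\alpha X_t)/\cos^t\alpha$ is a martingale that starts at 1 and vanishes when $|X_t|=d+1$. By optional stopping, the walk stays in $[-d,d]$ for $n/2$ steps with probability at least
$$\cos^{n/2}\alpha\ge e^{-n\alpha^2/2}\ge e^{-2\Lambda}.$$
Applying (4) to the remaining $n/2$ steps gives $q\ge c_1e^{-2\Lambda}/(2\sqrt T)$. Thus $gq^2=\Omega(T^{-3/2}\epsilon^{4\kappa})$. Since $\epsilon^{1-4\kappa}\le T^{-14.7}$, the hypothesis of Lemma 9 holds for large $T$.

*The design.* Let $m=\max\{m_0,\lceil(d/r)^{2/3}\rceil\}$ and $k=\lfloor n/(4m)\rfloor$. Divide $(0,2mk]$ into $k$ blocks of length $2m$. Put $\lambda=8\sqrt m$, and call the multiples of $\lambda$ in $[-d-2\lambda,d+2\lambda]$ *levels*. There are at most $d/(4\sqrt m)+5\le rm$ levels.

In block $l$, assign each level to one of the last $m$ times of the block, with at most $r$ levels per time. A level $y$ assigned to time $t$ gives the pair $(t,a)$, where $a$ is the least integer with $a\ge y$ and $a\equiv t\pmod 2$. Then $X_t\ge a$ exactly when $X_t\ge y$. We have $t\le n/2$ and, because $m=O(n^{1/3})$, also $|a|\le2\sqrt n$. By (4), each such pair is a mark. Let $M_l$ be the set of marks of block $l$.

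*Each sign is unpredictable.* Condition on the past, and suppose that block $l$ starts at $x\in[-d,d]$. Let $y$ be the largest level with $y\le x$, and consider the two cells $(y,y+\lambda)$ and $(y+\lambda,y+2\lambda)$. Their centers are within $12\sqrt m$ of $x$.

Fix either cell. By (4), after $m$ steps the walk is within $2\sqrt m$ of its center with probability at least $c_1$. By Kolmogorov's inequality, with probability at least $3/4$ it then stays less than $2\sqrt m$ from that position for $m$ more steps, and so remains in the cell. In that case $Z_{M_l}$ is the number of levels below the cell.

The two cells thus give opposite values of $\chi_l$, and each value has conditional probability at least $3c_1/4$. On $\mathcal E$ every block starts in $[-d,d]$. Hence $\nu\le(1-3c_1/4)^k$.

*The bound.* We have
$$k=\Omega\big(\min\{n,\ n(r/d)^{2/3}\}\big)=\Omega(\Phi(\Lambda)),$$
with a constant that does not depend on $\kappa$. Lemma 9 now gives
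$$\log(N+1)\ge\Omega(\Phi(\Lambda))-4\Lambda-O(\log T).$$
Because $\Lambda\le\kappa T$, we have $\Lambda\le\kappa^{2/3}\Phi(\Lambda)$. Also $\Phi(\Lambda)\ge T^{2/3}$ and $\Phi(\Lambda)\ge\kappa^{1/3}\Phi$. Fixing $\kappa$ small enough, and then taking $T$ large, yields $\log N=\Omega(\Phi)$.

*Many suppliers.* Suppose that $r\ge3\sqrt T$, and take $g=1/(3\sqrt T)$. For fixed $t$, the probabilities $\mathbb P(X_n-X_t=-a)$ sum to one, so there are at most $1/g\le r$ marks at time $t$. Let $M_t$ consist of all of them, for $1\le t<n$, and let
$$\mathcal E=\mathcal E_0\cap\{(t,X_t)\text{ is a mark for all }1\le t<n\}.$$
Stopping at the first $t$ for which $(t,X_t)$ is not a mark shows that
$$q\ge\frac12\Big(\frac1{\sqrt{2n}}-g\Big)\ge\frac1{6\sqrt T}.$$
If both $(t,X_{t-1}-1)$ and $(t,X_{t-1}+1)$ are marks, these two values of $X_t$ give opposite values of $\chi_t$. On $\mathcal E$ the signs therefore determine $w_{1:n+1}$, and $\nu\le2^{-n-1}$. The hypothesis of Lemma 9 holds for large $T$, so
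$$N+1\ge\frac{2^{n+1}}{46080\,T^{14}}.$$
As $n\ge T-5$, we obtain $N\ge2^T/T^{15}$ for large $T$. ∎

**Proof of Theorem 2.** Take $r=1$, $g=1/\sqrt T$ and $m=n/2$, which is even. The pair $(m,0)$ is a mark, and we use the instance $I(\{(m,0)\},1)$. Here $\delta\ge1/T$ and $[1-Z_M]^+=\mathbf 1[X_m<0]$. For $A\subseteq[n]$ with $|A|=m$, put
$$\varphi_A=\mathbf 1_{\mathcal E_0}(-1)^{\sum_{t\in A}w_t}.$$
Let $B=\binom m{m/2}$. The identity $\sum_l(-1)^l\binom ml^2=(-1)^{m/2}B$ and the symmetry $l\mapsto m-l$ give
$$\big|\langle\mathbf 1[X_m<0],\varphi_{[m]}\rangle\big|=2^{-n-1}\Big|\sum_{l<m/2}(-1)^l\binom ml^2\Big|=2^{-n-2}(B^2-B)\ge\frac1{8n}.$$
Lemma 8 therefore applies to $\varphi_{[m]}$ with $\zeta=1/(8T^2)$.

Let $V$ be spanned by the indicators of the Hamming spheres centered at the $N$ sampled histories $w^k_{1:n+1}$. This space has dimension at most $NT$. It contains the constants and every possible $v_{n+2,1}$. Hence $\mathbb E\|P_V\varphi_{[m]}\|^2\ge\zeta^2/(80T^5)$.

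Permutations of the first $n$ demands preserve the law of $V$ and permute the functions $\varphi_A$ transitively. The same bound thus holds for every $A$. For a unit vector $e$, Bessel's inequality applied to $e\mathbf 1_{\mathcal E_0}$ and the parity functions gives $\sum_A\langle e,\varphi_A\rangle^2\le1$. Summing over an orthonormal basis of $V$, we obtain
$$NT\ge\binom n{n/2}\frac{\zeta^2}{80T^5}\ge\frac{2^n}{5120\sqrt{2n}\,T^9}.$$
For large $T$ this gives $N\ge2^T/T^{11}$. ∎

**Proof of Theorem 3.** Both kernels satisfy $K_t(w,w)\le1$. Take $v^\circ$ and $R$ from Lemma 5, and set
$$\psi=\frac{4D^2}\epsilon,\qquad\eta=\min\Big\{\frac1{16\psi},\ \frac\epsilon{8(R+D^2)}\Big\},\qquad N=\Big\lceil\frac{4R^2}{\eta\epsilon}\Big\rceil .$$
Since $u^*$ is feasible and $\mathbb E\|v^\circ-u^*\|_2^2\le36T^8\epsilon^4$, we have
$$\mathbb E\,c^\psi(v^\circ,w)-\mathrm{OPT}\le6DT^4\epsilon^2+36\psi T^8\epsilon^4\le\epsilon/8$$
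by Assumption 3. Each of the other three terms in Lemma 6 is also at most $\epsilon/8$. As $\psi\ge4$, this gives $\mathbb E[\mathrm{gap}(v)+\mathrm{viol}(v)]\le\epsilon/2$, and Markov's inequality yields the stated guarantee.

Finally, $\log N=O(\log R+\log(1/\epsilon))$ and $\log(1/\epsilon)\le\Phi$. Parts a) and b) now follow from the two bounds on $R$ in Lemma 5. ∎
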